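\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
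\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\cas}{cas}

\begin{document}

\title{Learning by Transference in Nearly $1/\epsilon$ Steps:\\
The Exact Iteration Complexity of Training\\ Analytic Graph Neural Networks on Growing Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) can be fitted to a graphon by gradient descent on sampled graphs of increasing size. The known guarantee for this method takes $\cO(1/\epsilon^2)$ steps to bring the graphon gradient within $\epsilon$ of a positive floor, and it asks the graph sizes to obey a condition that involves the unknown gradient. We determine the exact worst-case rate of the same iteration for analytic activations and losses. For a network with $p$ coefficients that remain in a bounded set, we show that: (i) if one node is added per step, the expected number of iterates with graphon gradient above $\epsilon$ is $\cO(\epsilon^{-1}\log^{p-1}(1/\epsilon))$, with no floor and uniformly over Lipschitz graphons and data; (ii) hyperbolic tangent networks attain this bound, including the power of the logarithm, however much faster the graphs grow; and (iii) with finitely many derivatives the floor still disappears, but no exponent below $2$ holds for all architectures.
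\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) use one set of filter coefficients on graphs of every size, while the price of a gradient grows with the number of edges. It is therefore attractive to take the early training steps on small graphs. Cervi\~no, Ruiz and Ribeiro \cite{cervino} turned this idea into an algorithm, called learning by transference. They model the large graph by a graphon, draw larger and larger graphs from it, and take gradient steps on the graphs in order to minimize the loss of the limiting graphon neural network (WNN).

Their main result \cite[Theorem 2]{cervino} bounds by $\cO(1/\epsilon^2)$ the expected number of steps until the norm of the graphon gradient falls below $\gamma c+\epsilon$. Here $\gamma$ depends on the architecture, and $c$ is a spectral threshold that can be lowered only at the expense of constants involving the eigenvalue gaps of the graphon. The theorem also requires each graph to be so large that the sampling error is below the current graphon gradient, which is not observed. Its exponent $2$ is the one that gradient descent has on a general nonconvex function.

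We show that for the usual smooth activations, among them the hyperbolic tangent, the sigmoid, softplus, GELU and SiLU, the correct exponent is $1$. No change to the iteration is needed. Theorem \ref{thm:grad} prepares the ground by bounding the gradient error on $n$ nodes by $\cO(1/n)$. Theorem \ref{thm:main} bounds the number of steps, and Theorem \ref{thm:lower} matches this bound from below. Together they give the following statement.

\medskip
\noindent\textbf{Theorem} (Exact rate of learning by transference, informal). Fix an architecture with $p$ coefficients and an analytic activation and loss. Train with a constant step size on graphs that gain one node per step. As long as the coefficients stay in a fixed ball, the expected number of iterates at which the graphon gradient exceeds $\epsilon$ is at most a constant times
\[
\frac1\epsilon\,\log^{p-1}\frac1\epsilon .
\]
The constant does not depend on the graphon or on the data. For every $p$, this order is attained.
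\medskip

The usual analysis notes that a step with gradient $\epsilon$ lowers the loss by about $\epsilon^2$, and divides the range of the loss by this amount. But such a step can only be taken at a loss value that is attained with a small gradient. We prove that these values form a set of measure about $\epsilon$, and that sampling errors cannot send the iterates through this set many times. About $\epsilon/\epsilon^2$ slow steps remain.

As in \cite{cervino}, the guarantee concerns stationarity and not global optimality. The constants depend on the architecture, so the gain is in the dependence on $\epsilon$ for a fixed network. Analyticity is more than \cite{cervino} assumes. We therefore treat every finite order of smoothness too, and we prove that some additional smoothness is indispensable.

\subsection{Related Work}

Bounds on the outputs of a GNN across graph sizes go back to \cite{ruiz,levie,keriven}, and a general framework is given in \cite{levin25}. More recently, \cite{yan} proves convergence of the gradients of continuous-depth GNNs on sparse random graphs, and \cite{levin26} obtains a bias of order $1/n$, with fluctuations of order $n^{-1/2}$, for polynomial models under node sampling. Step counts for training appear in \cite{cervino}, in the companion paper \cite{cervino2}, and, for local graph limits, in \cite{alimohammadi}. The best count we know of in this line of work is $\cO(1/\epsilon^2)$.

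In optimization, the order $\epsilon^{-2}$ is sharp for functions with Lipschitz gradient \cite{cartis,carmon}; see \cite{fixeddim} for fixed dimension. For one fixed analytic or definable function and exact gradients, bounded iterates have finite length \cite{absil}, and Josz \cite{josz} obtains a smallest gradient of order $o(1/k)$ after $k$ steps. This is the closest rate to ours, but it is asymptotic for the given function. Theorem \ref{thm:lower} shows that for $p\geq2$ even $\cO(1/k)$ fails to hold uniformly over WNN losses.

Our proofs borrow several ideas. Bounding near-critical values through polynomial approximation is Yomdin's method \cite{yomdin}, and the finite-smoothness case of Lemma \ref{lem:sard} is a form of his quantitative Sard theorem. The power $p-1$ comes from the valley line, or talweg, with which D'Acunto and Kurdyka \cite{dacunto} bound the length of polynomial gradient trajectories. Our hard objective is a trigonometric version of Nesterov's Chebyshev--Rosenbrock function \cite{jarre}, and we build it from dilates of one function in the manner of Mhaskar \cite{mhaskar}. Theorem \ref{thm:grad} uses Lindeberg's replacement argument \cite{chatterjee}. What we add is the uniform step count under sampling errors, and the GNN training problems that attain it.

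\section{Preliminary Definitions}

\subsection{Graph Neural Networks}

An undirected graph with $n$ nodes and adjacency matrix $\bA$ has shift operator $\bS_n=\bA/n$. A GNN with $L$ layers, $K$ filter taps and pointwise activation $\rho$ computes the features
\begin{equation}\label{eq:gnn}
\bx_l^f=\rho\bigg(\sum_{g=1}^{F_{l-1}}\sum_{i=0}^{K-1}[\bH_{li}]_{gf}\,\bS_n^i\bx_{l-1}^g\bigg),\qquad 1\le f\le F_l,\quad 1\le l\le L.
\end{equation}
We take $F_0=F_L=1$ and write $\Phi(\bx;\cH,\bS_n)=\bx_L^1$ for the output on the input $\bx_0^1=\bx\in\R^n$. The coefficients $\cH=\{\bH_{li}\}$ form a vector in $\R^p$, where $p=K\sum_lF_{l-1}F_l$. The Euclidean norm and its operator norm are both denoted $\|\cdot\|$.

\subsection{Graphons and Graphon Neural Networks}

A graphon is a symmetric measurable function $\W:[0,1]^2\to[0,1]$ \cite{lovasz}. It shifts a signal $X:[0,1]\to\R$ to $T_\W X(u)=\int_0^1\W(u,v)X(v)\,dv$. Substituting $T_\W$ for $\bS_n$ in \eqref{eq:gnn} defines the WNN $\Phi(X;\cH,\W)$, with features $X_l^f$.

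We use the sampling model of \cite{cervino}. Node $a\in\{1,\dots,n\}$ sits at $u_a=(a-1)/n$ and carries the value $[\bx_n]_a=X(u_a)$. The entries
\begin{equation}\label{eq:sample}
A_{ab}=A_{ba}\sim\mathrm{Bernoulli}(\W(u_a,u_b)),\qquad a\le b,
\end{equation}
are independent.

\section{Graphon Empirical Learning}

\subsection{Graphon Empirical Risk Minimization}

Given a finite set $\cD=\{(X^j,Y^j)\}$ of inputs and labels and a loss $\ell:\R^2\to\R$, the objective is
\begin{equation}
\cL(\cH)=\frac1{|\cD|}\sum_j\int_0^1\ell\big(Y^j(u),\Phi(X^j;\cH,\W)(u)\big)\,du .
\end{equation}
What can be computed is its counterpart on a sampled graph,
\begin{equation}
\cL_n(\cH)=\frac1{|\cD|}\sum_j\frac1n\sum_{a=1}^n\ell\big(Y^j(u_a),[\Phi(\bx_n^j;\cH,\bS_n)]_a\big).
\end{equation}
We call $\cH$ \emph{$\epsilon$-stationary} if $\|\nabla\cL(\cH)\|\le\epsilon$.

\subsection{Gradient Approximation}

Fix a ball $\cB=\{\|\cH\|\le R\}$ of arbitrary radius. We make two assumptions.

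\begin{assumption}\label{as:data}
The functions $\W$, $X^j$ and $Y^j$ are $1$-Lipschitz in each variable, and $|X^j|,|Y^j|\le B$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The functions $\rho$ and $\ell$ are smooth of order $s$. For an integer $s\ge2$, this means that their derivatives up to order $s-1$ exist and are locally Lipschitz. For $s=\omega$, it means that they are real analytic.
\end{assumption}

The letter $C$ denotes constants that depend only on the architecture and on $B,R,s,\rho,\ell$. For finite $s$, they depend on $\rho$ and $\ell$ only through local bounds on these derivatives and on their Lipschitz constants. They never depend on $\W$, $\cD$, the graph sizes, the step size or $\epsilon$. We set $\vartheta=1$ if $s=2$, and $\vartheta=2$ otherwise. The next theorem is proved in Appendix \ref{app:grad}.

\begin{theorem}\label{thm:grad}
Under AS\ref{as:data} and AS\ref{as:smooth}, for all $n\ge1$ and $\cH\in\cB$,
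\begin{equation}
\E\|\nabla\cL_n(\cH)-\nabla\cL(\cH)\|^2\le Cn^{-\vartheta}.
\end{equation}
\end{theorem}

The corresponding bound on the expected error in \cite[Theorem 1]{cervino} is $\gamma c+\cO(\sqrt{\log n/n})$. Theorem \ref{thm:grad} gives $\cO(n^{-1/2})$ under the same smoothness, and $\cO(1/n)$ with one more derivative. Each feature may fluctuate by $n^{-1/2}$, but the gradient is an average over the nodes, and the fluctuations cancel to first order.

\begin{remark}[Relation to earlier assumptions]
The Lipschitz conditions of \cite{cervino} on the data, the activation and the loss correspond to AS\ref{as:data} and to AS\ref{as:smooth} with $s=2$. That paper also assumes that the filters are non-amplifying throughout training. A polynomial of degree below $K$ that is bounded by one on $[-1,1]$ has bounded coefficients, so this assumption keeps the iterates in a ball $\cB$. The ReLU has a discontinuous derivative and is not covered here.
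\end{remark}

\section{Training on Growing Graphs}

Algorithm \ref{alg} is the full-batch iteration to which \cite[Theorem 2]{cervino} refers. The sizes $n_k$ are fixed in advance.

\begin{algorithm}[h]
\caption{Learning by transference \cite{cervino}}\label{alg}
\begin{algorithmic}[1]
\State Choose $\cH_0\in\cB$, a step size $\eta$, and sizes $n_0,n_1,\dots$
\For{$k=0,1,\dots$}
\State Draw a graph with $n_k$ nodes from \eqref{eq:sample}, independently of the past
\State $\cH_{k+1}=\cH_k-\eta\nabla\cL_{n_k}(\cH_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\tau=\inf\{k:\cH_k\notin\cB\}$, so that $\tau=\infty$ under the assumptions of \cite{cervino}. We study
\begin{equation}
N_\epsilon=\#\{k<\tau:\|\nabla\cL(\cH_k)\|>\epsilon\}.
\end{equation}
When $\tau=\infty$, this counts the iterates of the entire run that are not $\epsilon$-stationary. In particular, it bounds the index of the first one that is.

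\subsection{Algorithm Convergence}

Let $\beta$ be a Lipschitz constant of $\nabla\cL$ on $\cB$. One can take $\beta\le C$ [cf. Proposition \ref{prop:reg}]. Our rates are
\begin{equation}\label{eq:rates}
\Gamma_\omega(\epsilon)=\frac1\epsilon\log^{p-1}\Big(e+\frac1\epsilon\Big),\qquad
\Gamma_s(\epsilon)=\epsilon^{-1-\min\{1,\frac{p-1}{s-1}\}}\quad(s=2,3,\dots).
\end{equation}

\begin{definition}[Near-critical values]
For $r>0$, let $V(r)=\{\cL(\cH):\cH\in\cB,\ \|\nabla\cL(\cH)\|\le r\}$. This is a compact subset of $\R$, and $|V(r)|$ is its Lebesgue measure.
\end{definition}

The first lemma says that $V(r)$ is small. The second turns this into a count of inexact gradient steps. They are proved in Appendices \ref{app:sard} and \ref{app:count}.

\begin{lemma}\label{lem:sard}
Under AS\ref{as:data} and AS\ref{as:smooth}, $|V(r)|\le Cr^2\Gamma_s(r)$ for all $r>0$.
\end{lemma}

\begin{lemma}\label{lem:count}
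Let $0<\eta\le1/\beta$, and let $\cH_m,\dots,\cH_t\in\cB$ satisfy $\cH_{k+1}=\cH_k-\eta(\bg_k+\be_k)$, where $\bg_k=\nabla\cL(\cH_k)$ and the $\be_k$ are arbitrary. Then, for every $\epsilon>0$,
\begin{equation}\label{eq:count}
\#\{m\le k<t:\|\bg_k\|>\epsilon\}\le\frac3\eta\sum_{j\ge0}\frac{|V(5\cdot2^j\epsilon)|}{4^j\epsilon^2}
+\frac6{\epsilon^2}\sum_{k=m}^{t-1}\|\be_k\|^2\,\I\big(2\|\be_k\|>\|\bg_k\|\big).
\end{equation}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume AS\ref{as:data} and AS\ref{as:smooth}. Run Algorithm \ref{alg} with $0<\eta\le\min\{1,1/\beta\}$, and with $n_k\ge k+1$ if $s\ne2$ or $n_k\ge(k+1)^2$ if $s=2$. Then
\begin{equation}
\E[N_\epsilon]\le\frac C\eta\,\Gamma_s(\epsilon)\qquad\text{for all }\epsilon\in(0,1].
\end{equation}
In particular, $\E[N_\epsilon]=\cO(\eta^{-1}\epsilon^{-1}\log^{p-1}(1/\epsilon))$ if $\rho$ and $\ell$ are analytic. In every case, $\nabla\cL(\cH_k)\to0$ almost surely on the event $\{\tau=\infty\}$.
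\end{theorem}

\begin{proof}
Let $\be_k=\nabla\cL_{n_k}(\cH_k)-\nabla\cL(\cH_k)$ and $m=\lceil1/\epsilon\rceil$. Since $r\Gamma_s(r)$ is nonincreasing, Lemma \ref{lem:sard} gives
\[
\sum_{j\ge0}\frac{|V(5\cdot2^j\epsilon)|}{4^j\epsilon^2}\le C\sum_{j\ge0}\Gamma_s(5\cdot2^j\epsilon)\le C\,\Gamma_s(\epsilon).
\]
If $\tau>m$, apply Lemma \ref{lem:count} with $t=\tau-1$, or with $t\to\infty$ when $\tau=\infty$. This accounts for all indices below $\tau$ except the first $m$ and the last. Hence, on every sample path,
\begin{equation}\label{eq:path}
N_\epsilon\le m+1+\frac C\eta\Gamma_s(\epsilon)+\frac6{\epsilon^2}\sum_{k\ge m}\|\be_k\|^2\,\I(k<\tau).
\end{equation}
The iterate $\cH_k$ and the event $\{k<\tau\}$ are determined by the graphs drawn before step $k$. Conditioning on these graphs, Theorem \ref{thm:grad} yields $\E[\|\be_k\|^2\I(k<\tau)]\le Cn_k^{-\vartheta}\le C(k+1)^{-2}$. The last term of \eqref{eq:path} thus has expectation at most $C/(m\epsilon^2)\le C/\epsilon$. As $\Gamma_s(\epsilon)/\eta\ge1/\epsilon$, the bound follows. It makes all of $N_1,N_{1/2},N_{1/3},\dots$ finite almost surely, which proves the last claim.
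\end{proof}

The schedule does not depend on $\epsilon$, on the graphon or on its gradient. If instead the sizes are chosen so that the error is at most half the graphon gradient, in the spirit of \cite{cervino}, the last sum in \eqref{eq:count} vanishes and the same count holds.

Already for $s=2$, Theorem \ref{thm:main} removes the floor $\gamma c$. In the analytic case with $n_k=k+1$, it gives $\tilde\cO(1/\epsilon)$ steps on graphs with $\tilde\cO(1/\epsilon)$ nodes, where $\tilde\cO$ hides logarithms. A step costs $\cO(n_k^2)$ operations per sample. By Markov's inequality, $\tilde\cO(\epsilon^{-3})$ operations per sample therefore suffice with any fixed probability, unless the iterates leave $\cB$. The same accounting applied to the bounds of \cite{cervino} gives $\tilde\cO(\epsilon^{-6})$.

\begin{remark}[Weight decay makes the result unconditional]
Add $\lambda\|\cH\|^2/2$ to $\cL$ and $\cL_n$, with $0<\lambda\le1/\eta$. The proof of Theorem \ref{thm:main} uses these functions only through Theorem \ref{thm:grad} and Proposition \ref{prop:reg}, so it still applies, with $C$ depending also on $\lambda$. Suppose that $\rho$ and $\rho'$ are bounded, as for the hyperbolic tangent. By the chain rule, the unregularized gradient with respect to layer $l$ is then bounded by a number $G_l$ that depends on $\cH$ only through bounds on the later layers. The update keeps the norm of layer $l$ at most the larger of $G_l/\lambda$ and its initial value. Induction from $l=L$ down to $l=1$ gives a radius $R$, independent of $\eta$, for which $\tau=\infty$ on every sample path.
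\end{remark}

\subsection{Optimality of the Rate}

The logarithms in Theorem \ref{thm:main} cannot be removed, and neither can the need for more than finitely many derivatives. The proof is in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $p\ge1$. Take $L=1$, $K=p$, $\ell(y,z)=1-\cos(y-z)$, $\cH_0=0$, $R=1$ and $B=4$. There is a graphon, depending only on $p$, for which the following holds for all sufficiently small $\epsilon$. The constant $c_1>0$ and the threshold for $\epsilon$ depend only on $p$ and, in (b), on $s$.
\begin{itemize}
\item[(a)] Let $\rho=\tanh$. There is a data set satisfying AS\ref{as:data}, with $\beta\le1$, such that for every $\eta\in(0,1]$ and every schedule with $n_k\ge k+1$, with probability at least $1-\sqrt\epsilon$,
\begin{equation}\label{eq:lower}
\cH_k\in\cB\quad\text{and}\quad\|\nabla\cL(\cH_k)\|>\epsilon
\end{equation}
for all $k\le c_1\eta^{-1}\epsilon^{-1}\log^{p-1}(1/\epsilon)$.
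\item[(b)] Let $s\ge2$ be an integer. There are an activation with $\rho(0)=0$ and $|\rho^{(i)}|\le1$ for $0\le i\le s$, and a data set satisfying AS\ref{as:data}, with $\beta\le1$, such that for every $\eta\in(0,1]$ and every schedule with $\sum_k1/n_k\le\epsilon^2$, with probability at least $1-\epsilon$, \eqref{eq:lower} holds for all $k\le c_1\eta^{-1}\epsilon^{-2+s/(s+p-1)}$.
\end{itemize}
\end{theorem}

By part (a), the worst case for these tanh networks is $\Theta(\eta^{-1}\epsilon^{-1}\log^{p-1}(1/\epsilon))$, and the lower bound applies even to the first $\epsilon$-stationary iterate. In part (b) the exponent of $1/\epsilon$ tends to $2$ as $p$ grows. Hence the smoothness assumed in \cite{cervino}, or any other finite order, cannot give an exponent below $2$ for all architectures.

Two elementary examples cover the square loss $\ell(y,z)=(y-z)^2/2$ and the growth of the graphs. In both, $\eta\le1$.

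\begin{remark}[Every architecture needs $1/\epsilon$ steps]
Let $\rho=\tanh$, $\W\equiv1$, $X\equiv\sigma$ and $Y\equiv0$. All features are constant, so $\cL_n=\cL$. Locally uniformly in $\cH$, we have $\nabla\cL=\sigma^2q\nabla q+\cO(\sigma^3)$, where $q(\cH)=\prod_l\sum_i\bH_{li}$ is a nonzero homogeneous polynomial. For almost every $\cH_0$ we have $q(\cH_0)\ne0$, and then $\nabla q(\cH_0)\ne0$ by Euler's identity. Take $\sigma^2$ to be a suitable multiple of $\epsilon$. On a fixed ball around $\cH_0$, the gradient norm then exceeds $\epsilon$ and is $\cO(\epsilon)$. Leaving this ball takes at least a constant times $1/(\eta\epsilon)$ steps.
\end{remark}

\begin{remark}[The graphs need $1/\epsilon$ nodes]
Let $p=1$, $\rho(t)=t$, $X\equiv1$, $Y(u)=u$ and $\cH_0=0$. Then $\cL'(\cH)=\cH-\frac12$ and $\cH_{k+1}=(1-\eta)\cH_k+\eta(\frac12-\frac1{2n_k})$. For any nondecreasing schedule, induction gives $\cH_k\le\frac12-\frac1{2n_k}$. No iterate is $\epsilon$-stationary until $n_k\ge1/(2\epsilon)$.
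\end{remark}

\section{Conclusions}

For analytic activations and losses, learning by transference needs order $\epsilon^{-1}\log^{p-1}(1/\epsilon)$ steps in the worst case. Adding one node per step is enough, and no error floor remains. Two questions are left open. For finite smoothness, our exponents $1+\frac{p-1}{s+p-1}$ and $1+\min\{1,\frac{p-1}{s-1}\}$ do not meet when $p\ge2$. For the square loss, we have shown that the factor $1/\epsilon$ is necessary, but we do not know the exact power of the logarithm.

\appendices

\section{Proof of Theorem \ref{thm:grad}}\label{app:grad}

By convexity of the squared norm, it suffices to treat one sample $(X,Y)$ and the derivative with respect to one coefficient $\theta$, at a fixed $\cH\in\cB$. If $U_l^f$ is the argument of $\rho$ in the definition of $X_l^f$, then
\[
\partial_\theta X_l^f=\rho'(U_l^f)\sum_{g,i}\Big([\bH_{li}]_{gf}\,T_\W^i\partial_\theta X_{l-1}^g+\partial_\theta[\bH_{li}]_{gf}\,T_\W^iX_{l-1}^g\Big),\qquad
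\partial_\theta\cL=\int_0^1\partial_2\ell(Y,X_L^1)\,\partial_\theta X_L^1\,du .
\]
So there is a list of signals $Z^1=X$, $Z^2=Y$, $Z^3,\dots,Z^{\bar m}$, with $\bar m\le C$ and $\partial_\theta\cL=\int Z^{\bar m}$, in which each later signal is either a \emph{shift} $Z^m=T_\W Z^{m'}$ with $m'<m$, or a \emph{pointwise map} $Z^m=\varphi_m(Z^1,\dots,Z^{m-1})$.

For a symmetric $\bA\in[0,1]^{n\times n}$, apply the same operations to the sampled signals, with $\bS=\bA/n$ in place of $T_\W$. Call the results $\bz^m$, and let $J(\bA)=\frac1n\sum_az_a^{\bar m}$. For the random matrix \eqref{eq:sample}, $J(\bA)=\partial_\theta\cL_n$. A bar on $\bA$, $\bS$ or $\bz$ refers to the matrix $\bar A_{ab}=\W(u_a,u_b)$.

We use the norms $|\bz|_q=(\frac1n\sum_a|z_a|^q)^{1/q}$ and $|\bz|_\infty=\max_a|z_a|$. The matrix $\bS$ increases none of them, since its row and column sums are at most one. Likewise, $T_\W$ does not increase the supremum norm. Thus all signals are bounded by $C$. On the corresponding cube the maps $\varphi_m$ are $C$-Lipschitz, and so are their gradients if $s\ne2$.

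\begin{proposition}\label{prop:signals}
Each $Z^m$ is $C$-Lipschitz, $\max_a|\bar z_a^m-Z^m(u_a)|\le C/n$, and, for the random matrix \eqref{eq:sample}, $\E|\bz^m-\bar\bz^m|_2^2\le C/n$.
\end{proposition}

\begin{proof}
The three claims hold for the inputs and are preserved by pointwise maps. Consider a shift of a signal $Z$ for which they hold. The function $T_\W Z$ is Lipschitz with constant $\sup|Z|$. The difference $|[\bar\bS\bar\bz]_a-T_\W Z(u_a)|$ is at most $\max_b|\bar z_b-Z(u_b)|$ plus the error of a Riemann sum for the $C$-Lipschitz function $\W(u_a,\cdot)Z(\cdot)$. Both terms are at most $C/n$. Finally,
\[
\bS\bz-\bar\bS\bar\bz=\bS(\bz-\bar\bz)+(\bS-\bar\bS)\bar\bz .
\]
The first term is controlled by the induction hypothesis. As $\bar\bz$ is deterministic, each entry of the second is an average of $n$ independent, centered and bounded variables, with second moment at most $C/n$.
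\end{proof}

\begin{proposition}\label{prop:edge}
Let $s\ne2$. Fix $a\le b$, and regard $J$ as a function of $t=A_{ab}=A_{ba}\in[0,1]$, the other entries being fixed in $[0,1]$. Then $dJ/dt$ is bounded by $C/n^2$ and is Lipschitz with constant $C/n^3$.
\end{proposition}

\begin{proof}
Dots denote derivatives in $t$. We show by induction that every $\bz^m$ has a Lipschitz derivative and that
\[
|\dot\bz^m|_\infty\le C/n,\qquad|\dot\bz^m|_1\le C/n^2,\qquad|\ddot\bz^m|_1\le C/n^3\ \text{ for almost every }t .
\]
The inputs do not depend on $t$. The matrix $\dot\bS$ has at most two nonzero entries, which equal $1/n$ and lie in different rows. Hence $|\dot\bS\bz|_\infty\le|\bz|_\infty/n$ and $|\dot\bS\bz|_1\le2|\bz|_\infty/n^2$ for every vector $\bz$. The first two derivatives of a shift $\bS\bz$ are $\dot\bS\bz+\bS\dot\bz$ and $2\dot\bS\dot\bz+\bS\ddot\bz$, so shifts preserve the bounds. For a pointwise map, the chain rule gives at every node $v$
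\[
|\dot z_v^m|\le C\sum_{i<m}|\dot z_v^i|,\qquad|\ddot z_v^m|\le C\sum_{i<m}\big(|\ddot z_v^i|+|\dot z_v^i|^2\big).
\]
Since $|\dot\bz^i|_2^2\le|\dot\bz^i|_\infty|\dot\bz^i|_1\le C/n^3$, the bounds are again preserved. Taking $m=\bar m$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Proposition \ref{prop:signals} gives $|J(\bar\bA)-\partial_\theta\cL|\le C/n$ and $\E|J(\bA)-J(\bar\bA)|^2\le C/n$. This settles the case $s=2$.

Let $s\ne2$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. There are at most $n^2$ variables, so Proposition \ref{prop:edge} gives $\operatorname{Var}J(\bA)\le C/n^2$. Next, replace the variables $A_{ab}$ by their means one at a time. Condition on the other entries and expand $J$ around $\bar A_{ab}$. The linear term has mean zero, and the remainder is at most $C/n^3$. Summing over the replacements, $|\E J(\bA)-J(\bar\bA)|\le C/n$. The bounds on the variance and the bias give $\E|J(\bA)-\partial_\theta\cL|^2\le C/n^2$.
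\end{proof}

\section{Proof of Lemma \ref{lem:sard}}\label{app:sard}

\begin{proposition}\label{prop:reg}
For finite $s$, the derivatives of $\cL$ of orders $0,\dots,s-1$ are bounded by $C$ and $C$-Lipschitz on $\cB$. For $s=\omega$, there is $\delta\ge1/C$ such that $\cL$ extends holomorphically, with modulus at most $C$, to the complex ball of radius $\delta$ around each point of $\cB$.
\end{proposition}

\begin{proof}
The integrand of $\cL$ arises from $X^j$ and $Y^j$ by a fixed number of shifts, sums, multiplications by a coefficient, and compositions with $\rho$ or $\ell$. Consider the property that the derivatives in $\cH$ of orders $0,\dots,s-1$ are bounded and Lipschitz on bounded sets, uniformly in $u$. Shifts preserve it by differentiation under the integral, because $0\le\W\le1$. The other operations preserve it by the product and chain rules. This proves the first claim.

Let $s=\omega$. For $\cH\in\cB$, all signals take values in a fixed compact interval $I$. For some $\delta_0>0$, the functions $\rho$ and $\ell$ extend holomorphically, with bounded derivatives, to the complex $\delta_0$-neighborhoods of $I$ and $I^2$. The operator $T_\W$ preserves holomorphic dependence on parameters and does not increase the supremum norm of complex signals. By induction over the operations, there is $C'\le C$ with the following property. For $\zeta\in\mathbb C^p$ with $\|\zeta\|<\delta=\min\{1,\delta_0/C'\}$, every signal at $\cH+\zeta$ is defined, is holomorphic in $\zeta$, and lies within $C'\|\zeta\|$ of its value at $\cH$. Integrating in $u$ proves the second claim.
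\end{proof}

Besides Sard's theorem, we use two classical facts. By B\'ezout's inequality, $m$ polynomial equations of degree at most $D$ in $m$ real unknowns have at most $D^m$ solutions with invertible Jacobian \cite[Section 11.5]{bcr}. By Milnor's bound \cite[Theorem 3]{milnor}, a subset of $\R^p$ defined by non-strict polynomial inequalities whose degrees sum to at most $D$ has at most $\frac12(2+D)(1+D)^{p-1}$ connected components. The next proof adapts the valley-line argument of \cite{dacunto}.

\begin{proposition}\label{prop:poly}
Let $P$ be a real polynomial on $\R^p$ of degree at most $d$, where $d\ge1$. Let $r>0$, and let $\mathcal A$ be the set of points of a closed ball of radius $\varrho$ at which $\|\nabla P\|\le r$. Then $P(\mathcal A)$ is a union of at most $(3d)^p$ intervals, and $|P(\mathcal A)|\le12p^2(3d)^{p-1}r\varrho$.
\end{proposition}

\begin{proof}
By scaling, assume that the ball is the unit ball. Milnor's bound with $D=2d$ gives the number of intervals. For the measure, let $\|w\|\le1$ and set
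\[
\Psi(x)=\|\nabla P(x)\|^2/r^2+\|x\|^2+\langle w,x\rangle,\qquad q_{ji}=\partial_i\Psi\,\partial_jP-\partial_j\Psi\,\partial_iP .
\]
The polynomials $q_{ji}$ have degree at most $3d$. For $1\le j\le p$, define
\[
\cC_j=\{x:\ \|x\|<3,\ \|\nabla P(x)\|<2r,\ \partial_jP(x)\ne0,\ q_{ji}(x)=0\text{ for all }i\ne j\}.
\]
Let $t\in P(\mathcal A)$ be a regular value of $P$. The coercive function $\Psi$ attains its minimum over $P^{-1}(t)$ at some $x$, and comparison with a point of $\mathcal A$ shows that $\Psi(x)\le3$. Since $\|x\|^2+\langle w,x\rangle\ge\|x\|^2-\|x\|\ge-1/4$, we get $\|x\|<3$ and $\|\nabla P(x)\|<2r$. By the Lagrange condition, $\nabla\Psi(x)$ is a multiple of $\nabla P(x)\ne0$, so $x$ lies in some $\cC_j$. By Sard's theorem, the sets $P(\cC_j)$ therefore cover $P(\mathcal A)$ up to a null set.

We now choose $w$. On $\{\partial_jP\ne0\}$ we can write $q_{ji}/\partial_jP=w_i-\Theta_{ji}$, where the smooth map $\Theta_j=(\Theta_{ji})_{i\ne j}$ depends on $w$ only through $w_j$. By the theorems of Sard and Fubini, for almost every $w$ and every $j$, the vector $(w_i)_{i\ne j}$ is a regular value of $\Theta_j$. Fix such a $w$. The gradients $\nabla q_{ji}$, $i\ne j$, are then linearly independent on $\cC_j$, and $\cC_j$ is a smooth one-dimensional manifold.

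For each coordinate $x_m$, almost every $y\in(-3,3)$ is a regular value of the restriction of $x_m$ to $\cC_j$. For such $y$, the points of $\cC_j\cap\{x_m=y\}$ solve the $p-1$ equations $q_{ji}=0$ in the other $p-1$ coordinates, with invertible Jacobian. There are at most $(3d)^{p-1}$ of them, a bound that is trivial when $p=1$. By the area formula,
\[
\operatorname{length}(\cC_j)\le\sum_{m=1}^p\int_{\cC_j}|dx_m|\le6p(3d)^{p-1}.
\]
As $|P(\cC_j)|\le2r\operatorname{length}(\cC_j)$, summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sard}]
Since $|\cL|\le C$ on $\cB$, we always have $|V(r)|\le C$. This proves the lemma for $r\ge1/2$, so let $r<1/2$. Suppose that $\cB'$ is a closed ball of radius $\varrho$, and that a polynomial $P$ of degree at most $d$ satisfies $|\cL-P|\le\delta'$ and $\|\nabla\cL-\nabla P\|\le Cr$ on $\cB\cap\cB'$. The part of $V(r)$ coming from $\cB'$ lies within distance $\delta'$ of $P(\cB'\cap\{\|\nabla P\|\le(C+1)r\})$. By Proposition \ref{prop:poly}, its measure is at most
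\begin{equation}\label{eq:local}
C\big(d^{p-1}r\varrho+d^p\delta'\big).
\end{equation}
We cover $\cB$ by balls with centers in $\cB$, and take for $P$ the Taylor polynomial at the center.

For finite $s$, take $d=s-1$ and $\varrho=r^{1/(s-1)}$. By Proposition \ref{prop:reg}, the gradient error is at most $C\varrho^{s-1}=Cr$, and $\delta'=C\varrho^s=Cr\varrho$. At most $C\varrho^{-p}$ balls are needed, so $|V(r)|\le Cr^{1-(p-1)/(s-1)}$. Together with $|V(r)|\le C$, this is the claim.

For $s=\omega$, take $\varrho=\delta/4$ and $d=\lceil2\log_2(1/r)\rceil$. Cauchy's estimates on complex lines through the center give $|\cL-P|\le C2^{-d}\le Cr^2$ on the complex ball of radius $\delta/2$. A second application gives $\|\nabla\cL-\nabla P\|\le Cr^2$ on the ball of radius $\varrho$. At most $C$ balls are needed, and $dr\le C$. So \eqref{eq:local} gives $|V(r)|\le Cd^{p-1}r$, as claimed.
\end{proof}

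\section{Proof of Lemma \ref{lem:count}}\label{app:count}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The segment from $\cH_k$ to $\cH_{k+1}$ lies in $\cB$, and $\beta\eta\le1$. Hence
\begin{equation}\label{eq:descent}
\cL(\cH_{k+1})-\cL(\cH_k)\le-\eta\langle\bg_k,\bg_k+\be_k\rangle+\frac\eta2\|\bg_k+\be_k\|^2=-\frac\eta2\|\bg_k\|^2+\frac\eta2\|\be_k\|^2 .
\end{equation}
This inequality is also the starting point of \cite{cervino}. Call step $k$ \emph{accurate} if $2\|\be_k\|\le\|\bg_k\|$, and let $\Sigma$ be the sum of $\|\be_k\|^2$ over the other steps. At most $4\Sigma/\epsilon^2$ of those other steps have $\|\bg_k\|>\epsilon$.

Fix $r>0$, and let $\psi(y)=|V(5r)\cap(-\infty,y]|$. This function is nondecreasing and $1$-Lipschitz, with values in $[0,|V(5r)|]$. By \eqref{eq:descent}, accurate steps do not increase $\psi(\cL(\cH_k))$, and the other steps increase it by at most $\eta\Sigma/2$ in total.

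Consider an accurate step with $r<\|\bg_k\|\le2r$. Its length is at most $3\eta r$, so $\|\nabla\cL\|\le5r$ along its segment. By the intermediate value theorem, the whole interval $[\cL(\cH_{k+1}),\cL(\cH_k)]$ lies in $V(5r)$. By \eqref{eq:descent}, the step thus lowers $\psi(\cL(\cH_k))$ by at least $3\eta r^2/8$. The number of such steps is therefore at most
\[
\frac{8|V(5r)|}{3\eta r^2}+\frac{4\Sigma}{3r^2}.
\]
Sum this over $r=2^j\epsilon$, $j\ge0$. The total coefficient of $\Sigma/\epsilon^2$ is $4+16/9<6$, which proves \eqref{eq:count}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first construct a function with a long valley, and then realize it as a WNN loss. In this appendix, constants depend only on $p$ and, in part (b), on $s$. We write $\cH=\bh=(h_1,\dots,h_p)$, so that $\Phi=\rho(\sum_ih_iT_\W^{i-1}X)$. Set
\[
\kappa=1/200,\qquad\varsigma=2p^2,\qquad\cQ=[-1/\varsigma,1/\varsigma]^p\subset\cB .
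\]
For $\nu\ge40$ and $x=\varsigma\bh$, define
\begin{equation}
Q_\nu(\bh)=\sum_{i=1}^{p-1}r_i(x)^2-\kappa\sin x_1,\qquad r_i(x)=\sin x_{i+1}-\tfrac12\sin(\nu x_i).
\end{equation}
Note that $Q_\nu(0)=0$ and $Q_\nu\ge-\kappa$. The first two derivatives of $Q_\nu$ are bounded by $C\nu^2$.

\begin{proposition}\label{prop:valley}
On $\cQ$ we have $\|\nabla Q_\nu\|\ge\kappa\nu^{1-p}$. Every continuous path in $\cQ$ from $0$ to $\partial\cQ$ along which $Q_\nu\le\kappa$ has length at least $(\nu/10)^{p-1}/(2\varsigma)$.
\end{proposition}

\begin{proof}
On $\cQ$ we have $\cos x_i>1/2$. Let $v_1=1$ and $v_{i+1}=v_i\,\nu\cos(\nu x_i)/(2\cos x_{i+1})$. Then $\|v\|\le\sqrt p\,\nu^{p-1}$, and $v$ is orthogonal to every $\nabla r_i$. Hence $|\langle\nabla Q_\nu,v\rangle|=\varsigma\kappa\cos x_1\ge p^2\kappa$, which gives the first claim.

Along the path, $\sum_ir_i^2\le2\kappa$, so $|r_i|\le1/10$ and $|\sin x_{i+1}|\le0.6<\sin1$. The path must therefore end at a point with $|x_1|=1$. Call a time interval an \emph{$i$-sweep} if the values of $x_i$ at its endpoints differ by at least $1/2$. The whole path is a $1$-sweep. During an $i$-sweep with $i<p$, the quantity $\nu x_i$ passes through at least $\nu/(2\pi)-1$ consecutive points of $\pi/2+\pi\mathbb Z$. Between the first passages through two consecutive points, $\sin x_{i+1}$ changes by at least $1-2/10$, and hence so does $x_{i+1}$. Each $i$-sweep thus contains at least $\nu/(2\pi)-2\ge\nu/10$ nonoverlapping $(i+1)$-sweeps. There are at least $(\nu/10)^{p-1}$ nonoverlapping $p$-sweeps, and each contributes length at least $1/(2\varsigma)$.
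\end{proof}

From now on, let
\begin{equation}\label{eq:mu}
\mu=\frac{4\epsilon\nu^{p-1}}\kappa,\qquad k^*=\Big\lfloor\frac{c_0\nu^{p-1}}{\eta\epsilon}\Big\rfloor,\qquad c_0=\frac{10^{-2(p-1)}}{200\,\varsigma^2}.
\end{equation}

\begin{proposition}\label{prop:slow}
Suppose that, on $\cQ$, the gradient of $\cL$ is $1$-Lipschitz and
\begin{equation}\label{eq:shape}
\cL=\mathrm{const}+\mu(Q_\nu+\cE),\qquad|\cE|\le\kappa/4,\qquad\|\nabla\cE\|\le\kappa\nu^{1-p}/4 .
\end{equation}
Then $\|\nabla\cL\|\ge3\epsilon$ on $\cQ$. Moreover, let $\bh_0=0$ and $\bh_{k+1}=\bh_k-\eta(\nabla\cL(\bh_k)+\be_k)$, with $0<\eta\le1$. If
\begin{equation}\label{eq:noise}
\eta\sum_{k<k^*}\|\be_k\|^2\,\I(\bh_k\in\cQ)\le\mu\kappa/2,
\end{equation}
then $\bh_0,\dots,\bh_{k^*}\in\cQ$.
\end{proposition}

\begin{proof}
The gradient bound follows from Proposition \ref{prop:valley} and \eqref{eq:mu}. Suppose that one of these iterates is outside $\cQ$. Join consecutive iterates by segments, and stop the path when it first meets $\partial\cQ$. It consists of at most $k^*$ increments $\Delta_k$, the last of which may be a partial step.

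Let $\Delta=-\eta'(\nabla\cL(\bh_k)+\be_k)$, with $0<\eta'\le\eta$, be a full or partial step within $\cQ$. Then
\[
\cL(\bh_k+\Delta)-\cL(\bh_k)\le-\frac{\|\Delta\|^2}{\eta'}-\langle\be_k,\Delta\rangle+\frac{\|\Delta\|^2}2\le-\frac{\|\Delta\|^2}{4\eta}+\eta\|\be_k\|^2,
\]
where we used $|\langle\be_k,\Delta\rangle|\le\|\Delta\|^2/(4\eta')+\eta'\|\be_k\|^2$. By \eqref{eq:noise}, $\cL\le\cL(0)+\mu\kappa/2$ on the entire stopped path. By \eqref{eq:shape}, $Q_\nu\le\kappa$ there. Since $\cL(0)-\min_\cQ\cL\le3\mu\kappa/2$, summing the last display also gives $\sum_k\|\Delta_k\|^2\le8\eta\mu\kappa$. By the Cauchy--Schwarz inequality, the squared length of the path is at most $8k^*\eta\mu\kappa\le32c_0\nu^{2(p-1)}$. This contradicts Proposition \ref{prop:valley}.
\end{proof}

\begin{proposition}\label{prop:realize}
There are a graphon $\W$ and a number $\xi_*\in(0,1]$, depending only on $p$, with the following property. Let $\rho$ be smooth, $\phi\in[0,\pi/2]$ and $g(t)=\cos(\rho(t)-\phi)$. Let
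\[
G(\bh)=\sum_{j=1}^{J}w_j\,g(\langle\xi_j,\bh\rangle),\qquad\|\xi_j\|\le\xi_*,\qquad16J|w_j|\le1,
\]
and let $M$ bound $\|\nabla G\|$ and $\|\nabla^2G\|$ on $\{\|\bh\|\le1/\xi_*\}$. Then there is a data set satisfying AS\ref{as:data} with $B=4$ for which the loss $\ell(y,z)=1-\cos(y-z)$ gives $\cL=1+G$, and
\begin{equation}\label{eq:relative}
\E\|\nabla\cL_n(\bh)-\nabla\cL(\bh)\|^2\le CM^2/n\qquad\text{for all }\bh\in\cQ,\ n\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The graphon.} Choose a $p$-dimensional space of Lipschitz functions on $[0,1]$ that have mean zero and are constant on $[0,1/2]$, and not all of which vanish there. It has an $L^2$-orthonormal basis $f_1,\dots,f_p$ with $f_m(0)\ne0$ for every $m$. For distinct and sufficiently small $\lambda_m>0$,
\[
\W(u,v)=\tfrac12+\sum_m\lambda_mf_m(u)f_m(v)
\]
is a $1$-Lipschitz graphon with $T_\W f_m=\lambda_mf_m$. The matrix $[\lambda_m^{i-1}f_m(0)]_{m,i}$ is an invertible Vandermonde matrix with rescaled rows. Suitable linear combinations $\psi_1,\dots,\psi_p$ of the $f_m$ therefore satisfy
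\begin{equation}\label{eq:dual}
T_\W^{i-1}\psi_m(u)=\I(i=m)\qquad\text{for }u\le1/2\text{ and }1\le i,m\le p .
\end{equation}
On a sampled graph, let $\bR_a$ be the $p\times p$ matrix whose $(m,i)$ entry is the value at node $a$ of $\bS_n^{i-1}$ applied to the sampled signal $\psi_m$. We always have $\|\bR_a\|\le C$. Proposition \ref{prop:signals}, applied to the shifts of a small multiple of $\psi_m$, together with \eqref{eq:dual}, gives
\begin{equation}\label{eq:Ra}
\frac1n\sum_{a:\,u_a\le1/2}\E\|\bR_a-\mathbf I\|^2\le C/n .
\end{equation}
Choose $\xi_*\le1$ so small that $\|\bR_a\bh\|\le1/\xi_*$ for all $\bh\in\cQ$, and that $\sum_m[\xi]_m\psi_m$ is $1$-Lipschitz and bounded by one whenever $\|\xi\|\le\xi_*$.

\emph{The data.} Let $\chi(u)=\frac12\max\{0,\frac12-u\}$, which has integral $1/16$. For each $j$, include the two samples
\[
X^j=\sum_m[\xi_j]_m\psi_m,\qquad Y^{j,\pm}=\phi\pm\arccos(-16Jw_j\chi).
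\]
The argument of $\arccos$ is $\frac12$-Lipschitz and lies in $[-\frac14,\frac14]$. So the labels are $1$-Lipschitz and bounded by $4$. By the addition formula for the cosine,
\[
\tfrac12\ell(Y^{j,+}(u),z)+\tfrac12\ell(Y^{j,-}(u),z)=1+16Jw_j\chi(u)\cos(z-\phi).
\]
On the support of $\chi$, the WNN output is $\rho(\langle\xi_j,\bh\rangle)$ by \eqref{eq:dual}. At node $a$, the GNN output is $\rho(\langle\xi_j,\bR_a\bh\rangle)$. Averaging over $j$ gives
\[
\cL=1+G,\qquad\cL_n(\bh)=1+\frac{16}n\sum_a\chi(u_a)\,G(\bR_a\bh).
\]
For $\bh\in\cQ$ we have $\|\bR_a^{\mathsf T}\nabla G(\bR_a\bh)-\nabla G(\bh)\|\le CM\|\bR_a-\mathbf I\|$. Also, $|\frac{16}n\sum_a\chi(u_a)-1|\le C/n$. Now \eqref{eq:relative} follows from \eqref{eq:Ra}.
\end{proof}

Write $\cas t=\cos t+\sin t$. Expanding the squares shows that $Q_\nu$ is a constant plus at most $C$ sines and cosines of linear forms in $\bh$, with bounded coefficients and with frequencies of norm at most $2\varsigma\nu$. Both $\cos t$ and $\sin t$ are combinations of $\cas(\pm t)$. With $\Omega=2\varsigma\nu/\xi_*$, we thus have
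\begin{equation}\label{eq:ridge}
Q_\nu(\bh)=\mathrm{const}+\sum_{j=1}^{J_0}\alpha_j\cas(\Omega\langle\xi_j,\bh\rangle),\qquad J_0\le C,\quad|\alpha_j|\le C,\quad\|\xi_j\|\le\xi_* .
\end{equation}

\begin{proposition}\label{prop:tanh}
Let $g(t)=\cos(\tanh t-\pi/4)$ and $\Omega\ge1$. There are $D\le C\Omega$, numbers $\sigma_0,\dots,\sigma_D\in[0,1/44]$, and real $b_0,\dots,b_D$ with $\sum_i|b_i|\le e^{C\Omega}$, such that
\[
\Big|\cas(\Omega t)-\sum_{i=0}^Db_i\,g(\sigma_it)\Big|\le e^{-\Omega}\qquad\text{for all complex }|t|\le2 .
\]
\end{proposition}

\begin{proof}
Write $g(t)=\sum_mg_mt^m$. As $g$ is holomorphic for $|t|<\pi/2$, we have $|g_m|\le C$. We claim that $\sqrt2\,|g_m|\ge2^{-m}$. Indeed, $\sqrt2\,g(\mathrm iy)=\cosh(\tan y)+\mathrm i\sinh(\tan y)$. By parity, $\sqrt2\,|g_m|$ is the modulus of the $m$th Taylor coefficient of $e^{\tan y}$. The identity $\tan'=1+\tan^2$ shows by induction that the coefficient of $y^{2j+1}$ in $\tan y$ is at least $3^{-j}$. All powers of $\tan y$ thus have nonnegative coefficients, and the terms $1+\tan y+\frac12\tan^2y$ of the exponential series prove the claim.

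Let $\sigma_i=i/(44D)$. The $m$th Taylor coefficient of $\cas(\Omega t)$ is $\pm\Omega^m/m!$. It agrees with that of $\sum_ib_ig(\sigma_it)$ for all $m\le D$ if
\[
\sum_ib_i(i/D)^m=y_m:=\pm\frac{(44\Omega)^m}{m!\,g_m},\qquad0\le m\le D .
\]
Here $|y_m|\le\sqrt2\,e^{88\Omega}$. The solution is $b_i=\sum_ml_{im}y_m$, where $\sum_ml_{im}x^m=\prod_{j\ne i}(Dx-j)/(i-j)$ is the $i$th Lagrange polynomial for the nodes $0,1/D,\dots,1$. Since
\[
\sum_{i,m}|l_{im}|\le\sum_{i=0}^D\frac{(2D)^D}{i!\,(D-i)!}=\frac{(4D)^D}{D!}\le11^D,
\]
we get $\sum_i|b_i|\le\sqrt2\,e^{88\Omega}11^D$. For $|t|\le2$ we have $|\sigma_it|\le1/22$. So the terms of degree above $D$ contribute at most $Ce^{88\Omega}2^{-D}$ to $\sum_ib_ig(\sigma_it)$. They contribute at most $e^{4\Omega}2^{-D}$ to $\cas(\Omega t)$. It remains to take $D=\lceil C'\Omega\rceil$ for a large absolute constant $C'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
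We use the graphon of Proposition \ref{prop:realize} and let $\be_k=\nabla\cL_{n_k}(\bh_k)-\nabla\cL(\bh_k)$. In both parts, $c_2>0$ is a small constant, and $\epsilon$ is then taken sufficiently small.

(a) Let $\nu=c_2\log(1/\epsilon)$ and $\phi=\pi/4$. Combining \eqref{eq:ridge} with Proposition \ref{prop:tanh}, define
\[
G(\bh)=\mu\sum_{j=1}^{J_0}\sum_{i=0}^D\alpha_jb_i\,g(\langle\sigma_i\xi_j,\bh\rangle).
\]
This sum has at most $C\nu$ terms, and its weights are at most $\mu e^{C\nu}\le\sqrt\epsilon$ if $c_2$ is small. So Proposition \ref{prop:realize} provides a data set with $\cL=1+G$. On $\{\|\bh\|\le1/\xi_*\}$, which contains $\cB$, we have $|\langle\xi_j,\bh\rangle|\le1$. By Cauchy's estimates, $\cL=\mathrm{const}+\mu(Q_\nu+\cE)$ there, where $\cE$ and its first two derivatives are bounded by $Ce^{-\nu}$. Hence \eqref{eq:shape} holds, and we can take $\beta=M=C\mu\nu^2\le1$.

Apply \eqref{eq:relative} conditionally on the past. Since $n_k\ge k+1$ and $\eta\log(1/\eta)\le1$, the left side of \eqref{eq:noise} has expectation at most
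\[
CM^2\eta(1+\log k^*)\le C\mu^2\nu^5 .
\]
By Markov's inequality, \eqref{eq:noise} fails with probability at most $C\mu\nu^5\le\sqrt\epsilon$. When it holds, Proposition \ref{prop:slow} gives \eqref{eq:lower} for all $k\le k^*$. By \eqref{eq:mu}, this is the claim with $c_1=c_0c_2^{p-1}$.

(b) Let $\nu=c_2\epsilon^{-1/(s+p-1)}$, so that $\mu\nu^s=4c_2^{s+p-1}/\kappa$. Let $\phi=\pi/2$ and
\[
\rho=\arcsin g,\qquad g(t)=\delta_s\,\Omega^{-s}\big(\cas(\Omega t)-1\big).
\]
Then $\rho(0)=0$ and $g=\cos(\rho-\phi)$. The function $g$ and its first $s$ derivatives are bounded by $3\delta_s$. For a small $\delta_s>0$ depending only on $s$, the function $\rho$ and its first $s$ derivatives are therefore bounded by one.

Take the vectors $\xi_j$ of \eqref{eq:ridge} and the weights $w_j=\mu\alpha_j\Omega^s/\delta_s$. As $|w_j|\le C\mu\nu^s$, Proposition \ref{prop:realize} applies if $c_2$ is small. It gives \eqref{eq:shape} with $\cE=0$, and $\beta=M=C\mu\nu^2\le C\mu\nu^s$. Decreasing $c_2$ if necessary, we have $M\le1$, and the right side of \eqref{eq:relative} is at most $1/n$. The left side of \eqref{eq:noise} then has expectation at most $\sum_k1/n_k\le\epsilon^2$, while its right side is at least $2\epsilon$. So \eqref{eq:noise} holds with probability at least $1-\epsilon$. Proposition \ref{prop:slow} gives \eqref{eq:lower} for all
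\[
k\le\frac{c_0\nu^{p-1}}{\eta\epsilon}=\frac{c_0c_2^{p-1}}\eta\,\epsilon^{-2+s/(s+p-1)} .\qedhere
\]
\end{proof}

\end{document}
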